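\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[The uniqueness threshold for finite-state MFG]{Upper and lower bounds on the uniqueness threshold for a class of finite-state mean field games with non-separable Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mean field games on $d$ states in which every transition is controlled at quadratic cost and the jump rates contain a population-dependent term. Suppose that this term satisfies a Lipschitz condition with constant $L_b$, weighted by a product of masses, and that the terminal cost is monotone. Cecchin, Di Persio and Fraccarolo proved uniqueness when the strong monotonicity constant of the running cost exceeds $d(d-1)[9L_b^2+2\norm{\Delta u}_\infty L_b]$, where $\Delta u$ is the discrete gradient of the value function. We show that the gradient can be removed, and that the best gradient-free threshold lies between $d^{3-2d}L_b^2/21$ and $Cd^{3-2d}(\log d)^2L_b^2$. For a larger class of rates we find the threshold up to an absolute constant. If $d\ge3$ and the weight is raised to a power $\theta\in(0,1)$, there is no gradient-free threshold. If moreover $\theta\ge1/2$, the threshold among solutions with $\norm{\Delta u}_\infty\le M$ has exact order $M^{(2-2\theta)/(2-\theta)}$ as $M\to\infty$.
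\end{abstract}

\maketitle

\section{Introduction}

The theory of mean field games (MFGs) goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. It describes an equilibrium of a large population by a backward equation for the value function $u$ and a forward equation for the distribution $\mu$. For finite state spaces, the basic theory, including existence, can be found in \cite{CF,GMS}.

On long horizons, uniqueness is usually obtained by showing that the pairing $(u-\tilde u)\cdot(\mu-\tilde\mu)$ of two solutions decreases in time. For separable Hamiltonians this follows from the monotonicity of the costs, and without monotonicity there may be several equilibria \cite{BF,BZ,CDFP,HL}. For non-separable Hamiltonians one can impose a joint monotonicity condition in the measure and the momentum; see \cite[Theorem 1.13]{Cetraro} and, on graphs, \cite[condition (3.5)]{GMWZ}.

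When the population enters the jump rates additively, such a condition generally fails for large momenta. Cecchin, Di Persio and Fraccarolo \cite{CDF} treated this case on $d$ states with quadratic control cost. They assume that the running cost is strongly monotone with constant $C_f$, that the terminal cost is monotone, and that the interaction satisfies a Lipschitz condition with constant $L_b$ and weight $\prod_{z\ne x}\mu(z)$. These are (A1)--(A3) below. They prove uniqueness on every horizon provided that
\begin{equation}\label{eq:A4}
C_f>d(d-1)\big[9L_b^2+2\norm{\Delta u}_\infty L_b\big].
\end{equation}
Through the gradient $\Delta u$, this condition restricts the size of both costs. To our knowledge it is the best result available for this model.

In this paper we ask how far \eqref{eq:A4} can be relaxed. Let $K_d$ be the infimum of the numbers $K$ such that (A1)--(A3) and $C_f>KL_b^2$ imply uniqueness for all horizons and initial laws. Condition \eqref{eq:A4} does not show that $K_d$ is finite. We prove, with an absolute constant $C$, that
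\[
\tfrac1{21}\,d^{3-2d}\le K_d\le C\,d^{3-2d}(\log d)^2\qquad(d\ge2).
\]
The lower bound comes from games with affine costs, smooth rates and two equilibria. We also allow rates that depend on the arrival state $y$, with Lipschitz constant $\Lambda$ and the larger weight $\mu(y)$. In that class the threshold lies between $d\Lambda^2/500$ and $244\,d\Lambda^2$.

A further example shows that the first power of the weight is the borderline case. For $d\ge3$ and any power $\theta\in(0,1)$, uniqueness can fail however large $C_f$ is and however small $L_b>0$ is. For $\theta\in[1/2,1]$ and $M\ge L_b$, the threshold among solutions with $\norm{\Delta u}_\infty\le M$ is $L_b^2(M/L_b)^{(2-2\theta)/(2-\theta)}$, up to factors depending only on $d\ge3$.

The upper bounds start from the computation in \cite{CDF}. The new ingredient is that a large gradient makes the optimal chain mix quickly, and that this compensates the gradient term after integration in time. Dissipation in the forward equation was used to offset a mild lack of monotonicity by Cirant and Porretta \cite{CP}, where it comes from a diffusion. Modified monotone quantities appear, in the displacement setting, in \cite{BM,MZ}. Here the dissipation comes from the optimal control itself, and no noise is required. Our examples oscillate around a stationary solution, a mechanism known for non-monotone costs \cite{Cirant,HL}.

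\subsection*{Outline of the paper}
Sections~\ref{sec:model} and~\ref{sec:ass} contain the model and the hypotheses. Uniqueness is proved in Section~\ref{sec:uniq}, using two estimates for Markov chains established in Section~\ref{sec:mix}. The lower bounds are in Section~\ref{sec:ex}, and other powers of the weight are studied in Section~\ref{sec:theta}. Section~\ref{sec:concl} lists what remains open.

\section{Main Results}

\subsection{Model Setup}\label{sec:model}

Let $\Sigma=\{1,\dots,d\}$ with $d\ge2$, and let $\calP(\Sigma)$ be the set of probability vectors on $\Sigma$. We write $\Delta^yu(x)=u(y)-u(x)$, $p_\pm=\max\{\pm p,0\}$ and $\norm{\mu}_\infty=\max_x\mu(x)$. When both indices are free, $\sum_{x\ne y}$ runs over ordered pairs. Measures are row vectors and functions are column vectors.

A player at $x$ jumps to $y\ne x$ at rate $\alpha_y(t,x)+b(x,y,\mu(t))$, where $\alpha_y\ge0$ is the control and $b\ge0$ is given. The running cost is $\frac12\sum_{y\ne x}\alpha_y^2+f(x,\mu)$ and the terminal cost is $g(x,\mu)$, with $f$ and $g$ continuous. The model of \cite{CDF} is the case where $b$ does not depend on $y$. The Hamiltonian and the optimal rates are
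\[
H(x,\mu,p)=\sum_{y\ne x}\Big[\frac12(p_y)_-^2-b(x,y,\mu)p_y\Big],
\qquad q_{xy}=[\Delta^yu(x)]_-+b(x,y,\mu).
\]
Let $Q[u,\mu]$ be the matrix with off-diagonal entries $q_{xy}$ and zero row sums. The MFG system reads
\begin{equation}\label{eq:MFG}
\begin{cases}
\partial_tu(t,x)=H(x,\mu(t),\Delta u(t,x))-f(x,\mu(t)),\\
\partial_t\mu(t)=\mu(t)\,Q[u(t),\mu(t)],\\
u(T,x)=g(x,\mu(T)),\qquad\mu(0)=\mu_0.
\end{cases}
\end{equation}
Solutions are $C^1$ pairs on $[0,T]$, and $\norm{\Delta u}_\infty=\max_{t,x,y}|\Delta^yu(t,x)|$.

\subsection{Assumptions}\label{sec:ass}

Set $\pi_x(\mu)=\prod_{z\ne x}\mu(z)$. The first three conditions below are those of \cite{CDF}, and the fourth is an alternative to the third. Each is required for all $\mu,\tilde\mu\in\calP(\Sigma)$ and all $x\ne y$.

\begin{assumption}~
\begin{enumerate}
\item[(A1)] $\sum_x[f(x,\mu)-f(x,\tilde\mu)][\mu(x)-\tilde\mu(x)]\ge C_f\norm{\mu-\tilde\mu}_1^2$, where $C_f\ge0$.
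\item[(A2)] $\sum_x[g(x,\mu)-g(x,\tilde\mu)][\mu(x)-\tilde\mu(x)]\ge0$.
\item[(A3)] $b(x,y,\mu)=b(x,\mu)$ does not depend on $y$, and
\[
|b(x,\mu)-b(x,\tilde\mu)|\le L_b[\pi_x(\mu)+\pi_x(\tilde\mu)]\norm{\mu-\tilde\mu}_1.
\]
\item[(A3$'$)] $|b(x,y,\mu)-b(x,y,\tilde\mu)|\le\Lambda[\mu(y)+\tilde\mu(y)]\norm{\mu-\tilde\mu}_1$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:compare}
By the inequality of arithmetic and geometric means, (A3) implies (A3$'$) with $\Lambda=(d-2)^{2-d}L_b$, where $0^0=1$. Condition (A3$'$) also covers $b(x,y,\mu)=b_0(x,y)+b_1(x,y)\mu(y)^2$ with arbitrary $b_0,b_1\ge0$.
\end{remark}

\subsection{Uniqueness Result}\label{sec:uniq}

\begin{theorem}\label{thm:uniq}
Assume (A1) and (A2). For every $T>0$ and $\mu_0\in\calP(\Sigma)$, system \eqref{eq:MFG} has at most one solution in each of the following cases:
\begin{enumerate}
\item[(i)] (A3$'$) holds and $C_f>244\,d\Lambda^2$;
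\item[(ii)] (A3) holds and $C_f>C\,d^{3-2d}(\log d)^2L_b^2$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

We deduce this from a more general statement, which will be needed again in Section~\ref{sec:theta}. Throughout, $C_0=1728$.

\begin{proposition}\label{prop}
Assume (A1) and (A2), and let $\ell,\eta,\varepsilon,M\ge0$. Let either $\gamma(\mu)=\eta/3$ or $\gamma(\mu)=\eta/(C_0\norm{\mu}_\infty\log d)$. Suppose that, for all $\mu,\tilde\mu$ and $x\ne y$,
\begin{gather*}
|b(x,y,\mu)-b(x,y,\tilde\mu)|\le[W_y(\mu)+W_y(\tilde\mu)]\norm{\mu-\tilde\mu}_1,\\
0\le W_y(\mu)\le\min\Big\{\ell\sqrt{\mu(y)/\norm{\mu}_\infty},\ \gamma(\mu)\mu(y)+\varepsilon\Big\}.
\end{gather*}
If
\[
C_f>K:=d\big[(2\ell+4\eta)^2+16\ell\eta+2\varepsilon M\big],
\]
then \eqref{eq:MFG} has at most one solution with $\norm{\Delta u}_\infty\le M$.
\end{proposition}

\begin{proof}
Take two such solutions $(u,\mu)$ and $(\tilde u,\tilde\mu)$, with rate matrices $Q(t)$ and $\tilde Q(t)$. Put
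\begin{gather*}
v=u-\tilde u,\qquad\rho=\mu-\tilde\mu,\qquad r=\norm{\rho}_1,\qquad m=\tfrac12(\mu+\tilde\mu),\qquad\varphi=v\cdot\rho,\\
e_{xy}=\big|[\Delta^yu(x)]_--[\Delta^y\tilde u(x)]_-\big|,\qquad E=\Big(\sum_{x\ne y}m(x)e_{xy}^2\Big)^{1/2}.
\end{gather*}

\emph{Step 1: the derivative of $\varphi$.}
We begin as in \cite{CDF}. By \eqref{eq:MFG},
\begin{align*}
\varphi'={}&\sum_x\big[H(x,\mu,\Delta u(x))-H(x,\tilde\mu,\Delta\tilde u(x))\big]\rho(x)
+\sum_{x\ne y}\big[\mu(x)q_{xy}-\tilde\mu(x)\tilde q_{xy}\big]\Delta^yv(x)\\
&-\sum_x[f(x,\mu)-f(x,\tilde\mu)]\rho(x).
\end{align*}
Fix a pair $x\ne y$ and write $p=\Delta^yu(x)$, $\tilde p=\Delta^y\tilde u(x)$. Among the terms of this pair that do not contain $b$, the coefficient of $\mu(x)$ is
\[
\tfrac12p_-^2-\tfrac12\tilde p_-^2+p_-(p-\tilde p)\le-\tfrac12e_{xy}^2,
\]
because $p_-p=-p_-^2$ and $-\tilde p\le\tilde p_-$. The coefficient of $\tilde\mu(x)$ obeys the same bound. The terms containing $b$ add up to
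\begin{equation}\label{eq:bterm}
[b(x,y,\mu)-b(x,y,\tilde\mu)]\,[p\,\tilde\mu(x)-\tilde p\,\mu(x)].
\end{equation}
The last bracket equals both $\mu(x)\Delta^yv(x)-\rho(x)p$ and $\tilde\mu(x)\Delta^yv(x)-\rho(x)\tilde p$. We pair the first expression with $W_y(\mu)$ and the second with $W_y(\tilde\mu)$. Together with (A1), this gives
\[
\varphi'\le-E^2-C_fr^2+r\,(I+J+\tilde I+\tilde J),
\]
where
\[
I=\sum_{x\ne y}W_y(\mu)\mu(x)|\Delta^yv(x)|,\qquad J=\sum_{x\ne y}W_y(\mu)|\rho(x)||\Delta^yu(x)|,
\]
and $\tilde I,\tilde J$ are obtained by exchanging the two solutions.

We have $|\Delta^yv(x)|\le e_{xy}+e_{yx}$. Moreover $W_y(\mu)\le\ell$ and $\mu(y)W_x(\mu)\le\ell\sqrt{\mu(x)\mu(y)}$. Hence, by Cauchy--Schwarz,
\[
I\le\ell\sum_{x\ne y}\big(\sqrt{\mu(x)}+\sqrt{\mu(y)}\big)\sqrt{\mu(x)}\,e_{xy}\le2\ell\sqrt d\,\Big(\sum_{x\ne y}\mu(x)e_{xy}^2\Big)^{1/2},
\]
and so $I+\tilde I\le4\ell\sqrt d\,E$. Introduce the seminorm
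\[
\calB_t(\xi)=\gamma(\mu(t))\sum_{x\ne y}|\xi(x)|\,\mu(t,y)\,|\Delta^yu(t,x)|,\qquad\xi\in\R^\Sigma,
\]
and its analogue $\tilde\calB_t$ for the second solution. Then $J\le\calB_t(\rho)+\varepsilon dMr$, and therefore
\begin{equation}\label{eq:phi}
\varphi'\le-E^2-(C_f-2\varepsilon dM)r^2+4\ell\sqrt d\,rE+r\big[\calB_t(\rho)+\tilde\calB_t(\rho)\big].
\end{equation}

\emph{Step 2: a corrector for the last term.}
Let $P_{t,s}$, $t\le s$, be the transition matrices generated by $Q$. Lemma~\ref{lem:mix} below gives, for either choice of $\gamma$,
\begin{equation}\label{eq:mix}
\int_t^T\calB_s(\xi P_{t,s})\,ds\le\eta\norm{\xi}_1\qquad\text{whenever }\sum_x\xi(x)=0.
\end{equation}
Define
\[
\psi(t)=\int_t^T\calB_s\big(\rho(t)P_{t,s}\big)\,ds.
\]
This function is Lipschitz, and $0\le\psi\le\eta r$. We have $\rho'=\rho Q+\zeta$, where $\zeta=\tilde\mu(Q-\tilde Q)$ has zero sum. Thus, for $t<t'\le s$,
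\[
\rho(t')P_{t',s}=\rho(t)P_{t,s}+\int_t^{t'}\zeta(\tau)P_{\tau,s}\,d\tau.
\]
Taking $s=t'$ shows that $r'\le\norm{\zeta}_1$ almost everywhere. Applying $\calB_s$, integrating over $s\in[t',T]$ and using \eqref{eq:mix}, we also get
\[
\psi(t')\le\psi(t)-\int_t^{t'}\calB_s\big(\rho(t)P_{t,s}\big)\,ds+\eta\int_t^{t'}\norm{\zeta(\tau)}_1\,d\tau.
\]
Hence $\psi'\le-\calB_t(\rho)+\eta\norm{\zeta}_1$, and
\begin{equation}\label{eq:psi}
(r\psi)'\le-r\calB_t(\rho)+2\eta r\norm{\zeta}_1\qquad\text{almost everywhere.}
\end{equation}
Since also $\rho'=\rho\tilde Q+\tilde\zeta$ with $\tilde\zeta=\mu(Q-\tilde Q)$, the same construction for the second solution gives a function $\tilde\psi$ satisfying \eqref{eq:psi} with $\tilde\calB_t$ and $\tilde\zeta$. Finally, $|q_{xy}-\tilde q_{xy}|\le e_{xy}+2\ell r$, so that
\begin{equation}\label{eq:zeta}
\norm{\zeta}_1+\norm{\tilde\zeta}_1\le4\sum_{x\ne y}m(x)|q_{xy}-\tilde q_{xy}|\le4\big(\sqrt d\,E+2d\ell r\big).
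\end{equation}

\emph{Step 3: conclusion.}
Let $\Phi=\varphi+r(\psi+\tilde\psi)$. By \eqref{eq:phi}, \eqref{eq:psi} and \eqref{eq:zeta},
\[
\Phi'\le-E^2+(4\ell+8\eta)\sqrt d\,rE-(C_f-2\varepsilon dM-16d\ell\eta)r^2\le-(C_f-K)r^2.
\]
Now $\Phi(0)=0$, while $\Phi(T)=\varphi(T)\ge0$ by (A2). Therefore $r\equiv0$. The functions $u$ and $\tilde u$ then solve the same locally Lipschitz differential equation with the same terminal value, so they coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniq}]
We apply Proposition~\ref{prop} with $\varepsilon=0$, so that $M$ is arbitrary. In case (i), take $W_y(\mu)=\Lambda\mu(y)$, $\ell=\Lambda$ and $\eta=3\Lambda$. Then $K=244\,d\Lambda^2$.

In case (ii), we use that for $x\ne y$
\[
\norm{\mu}_\infty\prod_{z\ne x,y}\mu(z)\le4(d-1)^{1-d}\le12\,d^{1-d}.
\]
Indeed, the left-hand side is a product of $d-1$ coordinates of $\mu$, at most one of which occurs twice. After halving both copies of a repeated coordinate, the factors have sum at most $1$, and the inequality of the means applies. We may thus take $\ell=12\,d^{1-d}L_b$, $W_y(\mu)=\ell\mu(y)/\norm{\mu}_\infty$ and $\eta=C_0\ell\log d$. This gives $K\le Cd^{3-2d}(\log d)^2L_b^2$.
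\end{proof}

\begin{remark}
At a point where $u=\tilde u$, the sum of the terms \eqref{eq:bterm} is linear in $u$, and the rest of $\varphi'$ does not depend on $u$. Unless this linear form vanishes, no choice of $f$ makes $\varphi'\le0$ for all momenta. This is why the corrector is needed.
\end{remark}

\begin{remark}
By Remark~\ref{rem:compare}, part (i) alone contains the theorem of \cite{CDF} when $d\ge4$. For $d=2,3$ our numerical constants exceed $9d(d-1)$, so Theorem~\ref{thm:uniq} improves on \eqref{eq:A4} only when $\norm{\Delta u}_\infty/L_b$ is large enough.
\end{remark}

\subsection{Mixing Estimates}\label{sec:mix}

We now prove \eqref{eq:mix}. The point is that the right-hand sides below depend neither on $u$ nor on the length of the time interval.

\begin{lemma}\label{lem:mix}
Let $u\colon[t_0,T]\to\R^\Sigma$ be continuous, and let $Q(t)$ be a continuous family of rate matrices with $q_{xy}(t)\ge[\Delta^yu(t,x)]_-$ for $x\ne y$. Let $\mu'=\mu Q$ and $\sigma'=\sigma Q$, with $\mu(t_0)\in\calP(\Sigma)$ and $\sum_x\sigma(t_0,x)=0$. Set
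\[
B(t)=\sum_{x\ne y}|\sigma(t,x)|\,\mu(t,y)\,|\Delta^yu(t,x)|.
\]
Then
\[
\int_{t_0}^TB(t)\,dt\le3\norm{\sigma(t_0)}_1,\qquad
\int_{t_0}^T\frac{B(t)}{\norm{\mu(t)}_\infty}\,dt\le C_0(\log d)\norm{\sigma(t_0)}_1.
\]
\end{lemma}

The proof uses two classical monotone quantities. The first is the Gini mean difference of $\sigma/\mu$, which we write through $2\times2$ determinants in the spirit of Karlin and McGregor \cite{KM}. The second is a Csisz\'ar--Morimoto entropy; see \cite{GGJ}.

\begin{proof}
Approximating $\mu(t_0)$ while keeping $Q$ fixed, we may assume that $\mu(t)$ has positive entries for all $t$. Put
\[
h=\sigma/\mu,\qquad w_{xy}=\mu(x)\mu(y)[\Delta^yu(x)]_-,\qquad D=\sum_{x\ne y}w_{xy}|h(x)-h(y)|.
\]
At a fixed time, let $X,Y,Z$ be independent with law $\mu$. Then $\E h(Z)=0$, $\E|h(Z)|=\norm{\sigma}_1$, and
\begin{align*}
B&=\E\big[|h(X)||u(X)-u(Y)|\big]=\sum_{x\ne y}w_{xy}\big(|h(x)|+|h(y)|\big),\\
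2D&=\E\big[|h(X)-h(Y)||u(X)-u(Y)|\big].
\end{align*}

\emph{Step 1: $B\le3D$.}
Let $A_1,A_2,A_3$ be the absolute differences of $h$ over the pairs $(X,Y)$, $(Y,Z)$, $(Z,X)$, and let $A$ be their sum. Define $U_1,U_2,U_3$ and $U$ in the same way from $u$. The triangle inequality gives $A\ge2A_i$ and $U\ge2U_i$. Hence
\[
0\le\sum_i(A-2A_i)(U-2U_i)=3\sum_iA_iU_i-\sum_{i\ne j}A_iU_j.
\]
Taking expectations and using exchangeability, we get $6\E[A_3U_1]\le18D$. Jensen's inequality in the variable $Z$ gives $B\le\E[A_3U_1]\le3D$.

\emph{Step 2: the first estimate.}
Let
\[
\omega_{xy}=\sigma(x)\mu(y)-\sigma(y)\mu(x)=\mu(x)\mu(y)[h(x)-h(y)],\qquad N=\frac12\sum_{x\ne y}|\omega_{xy}|.
\]
Then $0\le N\le\norm{\sigma}_1$ and $\omega_{xy}'=\sum_z(\omega_{zy}q_{zx}+\omega_{xz}q_{zy})$. The only coefficients that can be negative are $q_{xx}$ and $q_{yy}$, and they multiply $\omega_{xy}$ itself. Thus, almost everywhere,
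\[
|\omega_{xy}|'\le R_{xy}:=\sum_z\big(|\omega_{zy}|q_{zx}+|\omega_{xz}|q_{zy}\big).
\]
Since $Q$ has zero row sums, the sum of $R_{xy}$ over all of $\Sigma^2$ is zero. Therefore
\[
N'\le-\frac12\sum_xR_{xx}=-\sum_{z\ne x}|\omega_{zx}|q_{zx}\le-D\le-B/3,
\]
and the first estimate follows by integration.

\emph{Step 3: the second estimate.}
Consider first a time interval on which $1/2\le\norm{\sigma}_1\le1$. From $|u(X)-u(Y)|\le|u(X)-u(Z)|+|u(Y)-u(Z)|$ we obtain
\begin{align*}
\norm{\sigma}_1\sum_{x\ne y}w_{xy}&=\tfrac12\E\big[|h(Z)||u(X)-u(Y)|\big]\le B,\\
\sum_{x\ne y}w_{xy}|h(x)h(y)|&=\tfrac12\E\big[|h(X)h(Y)||u(X)-u(Y)|\big]\le\norm{\sigma}_1B.
\end{align*}
Consequently
\begin{equation}\label{eq:4B}
\sum_{x\ne y}w_{xy}(1+|h(x)|)(1+|h(y)|)\le4B.
\end{equation}

Define a convex function $F$ by $F(0)=F'(0)=0$ and
\[
F''(s)=\frac1{(1+|s|)(1+|s|/d)}.
\]
Then $|F'|\le\frac d{d-1}\log d\le2\log d$. Hence $\mathcal H=\sum_x\mu(x)F(h(x))$ lies in $[0,2\log d]$. Differentiating and using the zero row sums of $Q$, we find
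\[
-\mathcal H'=\sum_{x\ne y}\mu(x)q_{xy}\,\mathcal R(h(x),h(y)),\qquad \mathcal R(a,c)=F(a)-F(c)-F'(c)(a-c).
\]
For $0\le\tau\le1/(1+|a|)$ we have $|(1-\tau)c+\tau a|\le|c|+1$, and so $F''((1-\tau)c+\tau a)\ge F''(c)/3$. Taylor's formula then yields
\[
\mathcal R(a,c)=(a-c)^2\int_0^1(1-\tau)F''((1-\tau)c+\tau a)\,d\tau\ge\frac{(a-c)^2F''(c)}{6(1+|a|)}.
\]
Moreover, $\mu(y)(1+|h(y)|/d)\le\mu(y)+1/d\le2\norm{\mu}_\infty$. It follows that
\[
\sum_{x\ne y}w_{xy}\frac{(h(x)-h(y))^2}{(1+|h(x)|)(1+|h(y)|)}\le12\norm{\mu}_\infty(-\mathcal H').
\]
By Step 1, Cauchy--Schwarz and \eqref{eq:4B}, we get $B^2/9\le D^2\le48B\norm{\mu}_\infty(-\mathcal H')$. Thus $B/\norm{\mu}_\infty\le-432\,\mathcal H'$, and the integral over our interval is at most $864\log d$.

In general we may assume $\sigma(t_0)\ne0$. The norm $\norm{\sigma(t)}_1$ is nonincreasing. For $k\ge0$, consider the interval on which $\norm{\sigma(t)}_1/\norm{\sigma(t_0)}_1\in(2^{-k-1},2^{-k}]$. By homogeneity it contributes at most $864\cdot2^{-k}\norm{\sigma(t_0)}_1\log d$. Summing over $k$ completes the proof.
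\end{proof}

\subsection{Non-uniqueness Result}\label{sec:ex}

The two parts of Theorem~\ref{thm:uniq} are optimal up to an absolute constant and up to a factor $O((\log d)^2)$, respectively.

\begin{theorem}\label{thm:ex}
Let $d\ge2$ and $\Lambda,L_b>0$.
\begin{enumerate}
\item[(i)] If $0\le C_f\le d\Lambda^2/500$, there are data $T,\mu_0,f,g,b$ satisfying (A1), (A2) and (A3$'$) for which \eqref{eq:MFG} has at least two solutions.
\item[(ii)] If $0\le C_f\le d^{3-2d}L_b^2/21$, the same holds with (A3) in place of (A3$'$).
\end{enumerate}
In both cases $f$ and $g$ are affine in $\mu$, and $b$ is smooth.
\end{theorem}

All our examples follow one construction. Fix $u^*\in\R^\Sigma$ and $\mu^*\in\calP(\Sigma)$ with positive entries, such that
\begin{equation}\label{eq:ties}
u^*(x)=u^*(y)\quad\Longrightarrow\quad\mu^*(x)=\mu^*(y).
\end{equation}
Given $j\in[-1,1]^\Sigma$ and $\delta>0$, truncate $j\cdot(\mu-\mu^*)$ at the levels $\pm(\delta-\norm{\mu-\mu^*}_1)_+$ and convolve in $\R^\Sigma$ with an even mollifier of small support. The resulting function $\chi$ is smooth, bounded by $\delta$ and $1$-Lipschitz for $\norm{\cdot}_1$. It equals $j\cdot(\mu-\mu^*)$ near $\mu^*$ and vanishes when $\norm{\mu-\mu^*}_1\ge2\delta$. We set
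\begin{equation}\label{eq:data}
b(x,y,\mu)=b^*_{xy}+\beta_{xy}\chi(\mu),\qquad
f(x,\mu)=H(x,\mu^*,\Delta u^*(x))+C_f\Big(\frac{\mu(x)}{\mu^*(x)}-1\Big),
\end{equation}
where $b^*_{xy}\ge0$, with strict inequality whenever $\beta_{xy}\ne0$.

Condition (A1) holds because $\sum_x\rho(x)^2/\mu^*(x)\ge\norm{\rho}_1^2$. If $\chi(\mu)\ne\chi(\tilde\mu)$, then one of the two measures is within $2\delta$ of $\mu^*$. Hence, for small $\delta$, the function $b$ is nonnegative and
\begin{itemize}
\item (A3$'$) holds if $|\beta_{xy}|<\Lambda\mu^*(y)$ for all $x\ne y$;
\item (A3) holds if $b^*_{xy}$ and $\beta_{xy}$ do not depend on $y$, and $|\beta_{xy}|<L_b\pi_x(\mu^*)$.
\end{itemize}

Let $Q^*=Q[u^*,\mu^*]$ and suppose that $\mu^*Q^*=0$. Then $(u^*,\mu^*)$ is a rest point of the two differential equations in \eqref{eq:MFG}. Their vector field is locally Lipschitz, and it is differentiable at this point. To see the latter, write $(u,\mu)=(u^*+v,\mu^*+\rho)$. The only nonsmooth terms that matter are the net fluxes
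\[
\mu(y)[\Delta^yu(x)]_+-\mu(x)[\Delta^yu(x)]_-\qquad\text{with }u^*(x)=u^*(y).
\]
By \eqref{eq:ties}, they equal $\mu^*(x)\Delta^yv(x)+O(|\rho||v|)$. The linearised system is
\begin{equation}\label{eq:lin}
\rho'=\rho Q^*+(j\cdot\rho)\,\mu^*G+\mathcal Kv,\qquad
v'=-Q^*v-(j\cdot\rho)\,Gu^*-C_f\,\rho/\mu^*.
\end{equation}
Here $G$ has off-diagonal entries $\beta_{xy}$ and zero row sums. Also $(\mathcal Kv)(x)=\sum_{y\ne x}k_{xy}\Delta^yv(x)$, where $k_{xy}$ is the $\mu^*$-mass of whichever of $x,y$ has the larger value of $u^*$, or their common mass in case of equality.

\begin{lemma}\label{lem:osc}
In this setting, suppose that there is a vector $\xi\ne0$ with zero sum such that the plane $\{(\rho,v)=(z\xi,p\xi):z,p\in\R\}$ is invariant for \eqref{eq:lin}, with
\[
z'=-c_1z-c_2p,\qquad p'=c_3z+c_4p.
\]
If
\begin{equation}\label{eq:rot}
4c_2c_3>(c_1+c_4)^2,
\end{equation}
then there are $T>0$ and an affine $g$ satisfying (A2) such that \eqref{eq:MFG}, with $\mu_0=\mu^*$, has at least two solutions. One is $(u^*,\mu^*)$, and $g$ can be chosen so that another is arbitrarily close to it, uniformly on $[0,T]$.
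\end{lemma}

\begin{proof}
By \eqref{eq:rot}, the planar system has non-real eigenvalues. Its solution starting from $(z,p)=(0,1)$ winds around the origin, so $z(T)p(T)>0$ for some $T>0$.

Solve both differential equations of \eqref{eq:MFG} forward in time from $(u^*+\epsilon\xi,\mu^*)$. By Gronwall's lemma, for small $\epsilon>0$ the solution exists on $[0,T]$ and stays within $O(\epsilon)$ of the rest point. Differentiability at that point and a second use of Gronwall's lemma give
\[
(u^\epsilon,\mu^\epsilon)=(u^*,\mu^*)+\epsilon\,(p\xi,z\xi)+o(\epsilon)\qquad\text{uniformly on }[0,T].
\]
Thus $\bar v=u^\epsilon(T)-u^*$ and $\bar\rho=\mu^\epsilon(T)-\mu^*$ satisfy $\bar v\cdot\bar\rho>0$ for small $\epsilon$. The function
\[
g(x,\mu)=u^*(x)+\bar v(x)\,\frac{\bar v\cdot(\mu-\mu^*)}{\bar v\cdot\bar\rho}
\]
satisfies (A2), $g(\cdot,\mu^*)=u^*$ and $g(\cdot,\mu^\epsilon(T))=u^\epsilon(T)$. Hence both pairs solve \eqref{eq:MFG}, and they differ because $\bar\rho\ne0$.
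\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Below, $M,\kappa,\beta$ are positive parameters.

\emph{Step 1: proof of (ii).}
Let $S\subset\Sigma$ have $\lfloor d/2\rfloor$ elements, and put $\nu=|S|(d-|S|)/d^2\ge2/9$. Take $\mu^*$ uniform and
\[
u^*=M\one_S,\qquad b^*_{xy}=\kappa+M\one_{\{x\notin S\}},\qquad\beta_{xy}=\beta,\qquad j=2\cdot\one_S-1,\qquad\xi=\one_S-|S|/d.
\]
Condition (A3) holds if $\beta<d^{1-d}L_b$. The matrix $Q^*$ is symmetric, so $\mu^*Q^*=0$. All its rates between $S$ and the complement of $S$ equal $M+\kappa$. We compute
\[
Q^*\xi=\xi Q^*=-d(M+\kappa)\xi,\quad j\cdot\xi=2d\nu,\quad\mu^*G=0,\quad Gu^*=-d\beta M\xi,\quad\mathcal K\xi=-\xi.
\]
Therefore $c_1=c_4=d(M+\kappa)$, $c_2=1$ and $c_3=2d^2\nu\beta M-dC_f$. Condition \eqref{eq:rot} becomes
\[
C_f<d\big[2\nu\beta M-(M+\kappa)^2\big].
\]
Choose $M=\nu\beta$. As $\kappa\downarrow0$ and $\beta\uparrow d^{1-d}L_b$, the right-hand side tends to $\nu^2d^{3-2d}L_b^2$. Since $\nu^2\ge4/81>1/21$, Lemma~\ref{lem:osc} applies for suitable $\kappa$ and $\beta$.

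\emph{Step 2: proof of (i).}
For $d=2$, conditions (A3) and (A3$'$) coincide with $\Lambda=L_b$, and Step 1 suffices. Let $d\ge3$, $n=d-1$ and $a=1/(2n)$. Take
\[
u^*=-M\one_{\{d\}},\qquad\mu^*=(a,\dots,a,1/2).
\]
Let $j=\xi$ take each of the values $1$ and $-1$ at $\lfloor n/2\rfloor$ states of $\{1,\dots,n\}$, and vanish elsewhere. For $x\le n$ set
\[
b^*_{xd}=\kappa,\qquad b^*_{dx}=(M+\kappa)/n,\qquad\beta_{xd}=\beta\xi(x),
\]
and let all other coefficients be zero. Condition (A3$'$) holds if $\beta<\Lambda/2$. The fluxes between $x$ and $d$ both equal $a(M+\kappa)$, so $\mu^*Q^*=0$. Here
\[
Q^*\xi=\xi Q^*=-(M+\kappa)\xi,\qquad\mu^*G=-a\beta\xi,\qquad Gu^*=-\beta M\xi,\qquad\mathcal K\xi=-da\xi.
\]
Put $\lambda=a\beta\,(j\cdot\xi)$. Since $j\cdot\xi\ge2n/3$, we have $\lambda\ge\beta/3$. The coefficients are
\[
c_1=M+\kappa+\lambda,\qquad c_2=da,\qquad c_3=(\lambda M-C_f)/a,\qquad c_4=M+\kappa,
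\]
and \eqref{eq:rot} reads $4d(\lambda M-C_f)>(2M+2\kappa+\lambda)^2$. With $M=(d-1)\lambda/2$, this holds for small $\kappa$ as soon as $C_f<(d-2)\lambda^2/4$. Letting $\beta\uparrow\Lambda/2$, we cover every $C_f<(d-2)\Lambda^2/144$. This bound is at least $d\Lambda^2/432$, which proves (i).
\end{proof}

\subsection{Gradient Dependence}\label{sec:theta}

For $\theta\in(0,1]$, let (A3$_\theta$) be condition (A3) with the weight $\pi_x(\mu)^\theta+\pi_x(\tilde\mu)^\theta$. Likewise, let (A3$'_\theta$) be (A3$'$) with the weight $\mu(y)^\theta+\tilde\mu(y)^\theta$. The former implies the latter with $\Lambda=L_b$.

\begin{theorem}\label{thm:theta}
Let $0<\theta\le1$ and $0<L\le M$, and set
\[
\Gamma=L^2\,(M/L)^{\frac{2-2\theta}{2-\theta}}.
\]
\begin{enumerate}
\item[(i)] Let $\theta\ge1/2$. Assume (A1), (A2) and (A3$'_\theta$) with $\Lambda=L$. If $C_f>246\,d\,\Gamma$, then \eqref{eq:MFG} has at most one solution with $\norm{\Delta u}_\infty\le M$.
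\item[(ii)] Let $d\ge3$ and $0\le C_f\le\frac12d^{-2d-3}\,\Gamma$. There are $T$, $\mu_0$, affine $f,g$ and smooth $b$, satisfying (A1), (A2) and (A3$_\theta$) with $L_b=L$, for which \eqref{eq:MFG} has at least two solutions with $\norm{\Delta u}_\infty\le M$.
\end{enumerate}
In particular, if $d\ge3$ and $\theta<1$, then (A1), (A2) and (A3$_\theta$) do not imply uniqueness for any values of $C_f\ge0$ and $L_b>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: proof of (i).}
Let $s=(L/M)^{1/(2-\theta)}\le1$. Distinguishing the cases $\mu(y)\ge s$ and $\mu(y)<s$, we see that $\mu(y)^\theta\le s^{\theta-1}\mu(y)+s^\theta$. Also $\mu(y)^\theta\le\sqrt{\mu(y)/\norm{\mu}_\infty}$, since $\theta\ge1/2$. Proposition~\ref{prop} thus applies with
\[
W_y(\mu)=L\mu(y)^\theta,\qquad\ell=L\le\sqrt\Gamma,\qquad\eta=3Ls^{\theta-1}=3\sqrt\Gamma,\qquad\varepsilon=Ls^\theta=\Gamma/M.
\]
These values give $K\le246\,d\,\Gamma$.

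\emph{Step 2: proof of (ii).}
We use \eqref{eq:data} with one state that is expensive and almost empty. Set
\[
\lambda=d^{1-d}L,\qquad\tau=\Big(\frac{\lambda}{d^4M}\Big)^{\frac1{2-\theta}},\qquad a=\frac{1-\tau}{d-1},\qquad\beta=\lambda\tau^\theta,\qquad\kappa=\frac{\tau M}{2a}.
\]
Since $\tau\le d^{-2}$, we have $1\le da\le3/2$. Take
\begin{gather*}
u^*=\tfrac M2\one_{\{d\}},\qquad\mu^*=(a,\dots,a,\tau),\qquad j=\xi=\one_{\{1\}}-\one_{\{2\}},\\
b^*_{xy}=\kappa\one_{\{x\ne d\}},\qquad\beta_{xy}=-\beta\xi(x).
\end{gather*}
For $x=1,2$ we have $\pi_x(\mu^*)\ge d^{2-d}\tau$, so $\beta<L\pi_x(\mu^*)^\theta$. As in the verification of (A3), condition (A3$_\theta$) follows for small $\delta$. The identity $a\kappa=\tau M/2$ gives $\mu^*Q^*=0$. Moreover,
\[
Q^*\xi=\xi Q^*=-d\kappa\xi,\quad j\cdot\xi=2,\quad\mu^*G=da\beta\xi,\quad Gu^*=-\tfrac12\beta M\xi,\quad\mathcal K\xi=-\xi.
\]
Thus $c_1=d\kappa-2da\beta$, $c_2=1$, $c_3=\beta M-C_f/a$ and $c_4=d\kappa$. Condition \eqref{eq:rot} becomes
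\begin{equation}\label{eq:last}
\beta M-C_f/a>(d\kappa-da\beta)^2.
\end{equation}
By the choice of $\tau$, we have $(d\kappa)^2\le d^4\tau^2M^2/4=\beta M/4$. Since $\beta\le\lambda\le M/9$, we also have $(da\beta)^2\le\beta M/4$. The right-hand side of \eqref{eq:last} is therefore at most $\beta M/4$, and \eqref{eq:last} holds whenever $C_f\le\beta M/(2d)$. This is the case here, because
\[
\beta M=d^{-\frac{4\theta}{2-\theta}}\,\lambda^{\frac2{2-\theta}}\,M^{\frac{2-2\theta}{2-\theta}}\ge d^{-2d-2}\,\Gamma.
\]
Lemma~\ref{lem:osc} now gives two solutions. As $\norm{\Delta u^*}_\infty=M/2$, both can be taken with $\norm{\Delta u}_\infty\le M$.

The last assertion follows because $\Gamma\to\infty$ as $M\to\infty$ when $\theta<1$.
\end{proof}

\begin{remark}
The bound $M$ in (i) can be read from the data. Let $L_f$ and $L_g$ bound the oscillations of $f(\cdot,\mu)$ and $g(\cdot,\mu)$ over $\Sigma$, uniformly in $\mu$. Then every solution satisfies
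\[
\norm{\Delta u}_\infty\le\max\{L_g,\sqrt{2L_f}\}.
\]
Indeed, let $(t,x,y)$ maximise $u(t,x)-u(t,y)$, with maximum $M_0$. If $t=T$, then $M_0\le L_g$. Otherwise the time derivative of this difference is nonpositive. The Hamiltonian is at least $M_0^2/2$ at $x$ and at most $0$ at $y$, so $M_0^2/2\le L_f$. Unlike \cite[Corollary 1]{CDF}, this estimate needs no positive lower bound on $b$.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under the structural assumptions (A1)--(A3) of \cite{CDF}, uniqueness on all horizons follows from a condition on $C_f/L_b^2$ alone, whatever the size of the costs. The critical value of this ratio is $d^{3-2d}$ up to a factor $O((\log d)^2)$. For $d\ge3$, no such condition exists once the weight in (A3) is raised to a power below one.

We have not closed the logarithmic gap under (A3), and we have not optimised the absolute constants. The mixing estimates use that every transition is controlled at quadratic cost. Other graphs and other Lagrangians are not covered.

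\end{document}
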